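# REGULAR PPM : BLIND RECOVERY OF STATIONARY SIGNALS ABOVE THE LANDAU RATE WITH A NONRESONANT PERIODIC RAMP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pulse-position-modulation (PPM) converter records the times at which its input meets a train of ramps. For sub-Nyquist operation, the ramps have been randomized to suppress aliasing. We prove that the jitter caused by the input itself already removes aliasing.

Take any nonconstant stationary bandlimited input of finite variance, any ramp slope, and any clock period outside a countable set determined by the slope and the law of the input. For Gaussian inputs with infinite spectral support, no period is excluded. If the crossing rate exceeds the measure of the spectrum (the Landau rate), the crossings almost surely determine the input among all bandlimited signals whose spectrum has measure below that rate. The spectrum need not be known, and the threshold is sharp.

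For inputs with boundedly many bands, we recover each signal value with error $\delta^{1-o(1)}$ from $O(\log(1/\delta))$ crossing times known to accuracy $\delta$. The constants depend on the realization. For a fixed $s$-sparse signal on a frequency grid, with no clock-synchronous period shorter than the block, $s+1$ crossings suffice for generic slope and clock phase.

***Index Terms*—** Time encoding, pulse position modulation, Landau rate, spectrum-blind sampling, monodromy

## 1. INTRODUCTION

The PPM converter of [2] replaces amplitude measurements by time measurements. Yenduri, Gilbert, Flynn and Naraghi [1] ran it below the Nyquist rate in two ways. The *regular PPM* keeps a periodic ramp, and the *rand PPM* starts each ramp at a random time. Their analysis concerns the random design. Their simulations show that the regular design also recovers sparse signals, though less well. This leaves open how slowly the unmodified converter can run. The difficulty, noted in [1], is that the measurement matrix depends on the signal being measured. With a periodic ramp, this dependence is also the only source of irregularity.

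Recovery theorems for a single time encoder usually require an event density governed by the highest frequency at its input [4, 5, 6]. Lower rates have been obtained with two channels for a known pass band [7], and with analog mixers and filters for a known shift-invariant space [8]. For amplitude sampling, the benchmark is Landau's rate [3]. Multicoset samplers approach it for almost all signals with unknown bands [9], while the worst case needs twice that rate [10]. Random sampling times can remove aliasing [11], and specially constructed sets work for every compact spectrum of measure below their density [12, 13, 14]. In these amplitude-sampling results the designer chooses the times, independently of the signal.

We show that the regular PPM needs no such design. Under a nonresonance condition, its crossing times almost surely form a uniqueness set for every compact spectrum of measure below their density. They also identify the input that produced them, without the factor of two (Theorem 2). We assume stationarity, but no independence, mixing or probability density. Recovery tolerates timing errors (Theorem 3), and there is a counterpart for the finite sparse model of [1] (Theorem 9).

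The proof moves the clock phase around loops in the complex plane. This permutes the complex crossings of each ramp. If the measurements are redundant, we show that these permutations preserve the span of the measurement functionals. A function vanishing at the recorded crossings must then vanish at all complex crossings of infinitely many ramps, which gives it too many zeros.

This use of monodromy is modelled on the uniform position principle of algebraic geometry [15]. We also use the dimension theory of random operators [16] and Brown's subharmonicity of the operator determinant [17]. Stationary point processes have been applied to completeness problems in [18, 19]. The view of ramp crossings as a time warp appears in [6].

## 2. HARDWARE DESIGN

**The converter.** Fix a slope $\lambda>0$, a period $T>0$ and a phase $\theta$. The $n$th ramp is
$$r_n(t)=\lambda\big(t-(n-\theta)T\big),\qquad n\in\mathbb Z .$$
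On each ramp the converter records at most one time $t_n$ with $x(t_n)=r_n(t_n)=:y_n$. We allow any measurable rule that ignores the numbering of the ramps and commutes with a simultaneous time shift of the input and the ramps. The usual rule records the first crossing during the on-time of the ramp, if there is one. The ramp need not be steeper than the signal.

Let $\Lambda$ be the set of recorded times. The *crossing rate* is
$$D=\lim_{R\to\infty}\frac{\#(\Lambda\cap[-R,R])}{2R}.$$
When every ramp fires, $D=1/T$.

**The input.** Except in Section 3.4, $x$ is a real, strictly stationary, almost surely nonconstant process. It has $\mathbb E\,x(0)^2<\infty$ and spectral measure supported in $[-W,W]$. Its paths are entire functions of exponential type at most $2\pi W$ [20]. The suprema of $|x|$ and $|x'|$ on $[0,1]$ are integrable, so both functions are almost surely $o(|t|)$ on $\mathbb R$.

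**The time warp.** Put
$$\psi(z)=\theta+\frac{z-x(z)/\lambda}{T}.\tag{1}$$
The input meets ramp $n$ exactly when $\psi(t)=n$. At most $1+\int_0^1|\psi'|$ recorded times lie in $[0,1)$, so $D$ exists by the ergodic theorem. It may be random.

A *critical value* of $\psi$ is a number $\psi(\zeta)$ with $\zeta\in\mathbb C$ and $\psi'(\zeta)=0$. We call the converter **nonresonant** for $x$ if, almost surely, no two critical values differ by a nonzero integer. This condition does not involve $\theta$.

**Lemma 1** *The converter is nonresonant in each of the following cases:*

*(a) for every $\lambda$ and all but countably many $T$;*

*(b) for a given $T$ and all but countably many $\lambda$, if almost surely no positive multiple of $T$ is a period of $x$;*

*(c) for every $\lambda$ and $T$, if $x$ is Gaussian and its spectral measure has infinite support.*

**Proof:** For (a) and (b), it suffices to show that each path has countably many bad parameters. These can be enumerated measurably by the Lusin–Novikov theorem, and each of the resulting random variables has countably many atoms. Part (a) follows, because the differences of critical values form a countable set that scales as $1/T$.

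Next let $\psi_\xi=\psi_*+\xi g$, with $\psi_*$ and $g$ entire. Call $(\zeta_1,\zeta_2)$ a resonant pair if
$$\psi_\xi'(\zeta_1)=\psi_\xi'(\zeta_2)=0,\qquad \psi_\xi(\zeta_2)-\psi_\xi(\zeta_1)=k\in\mathbb Z\setminus\{0\}.$$
For fixed $k$, the solutions $(\xi,\zeta_1,\zeta_2)$ with $g(\zeta_1)\ne g(\zeta_2)$ form an analytic subset of an open subset of $\mathbb C^3$. This is a countable union of connected complex manifolds. On each of them, differentiating the last equation gives $(g(\zeta_2)-g(\zeta_1))\,d\xi=0$, so $\xi$ is constant. Hence, for all but countably many $\xi$, every resonant pair has $g(\zeta_1)=g(\zeta_2)$.

For (b), take $\xi=1/\lambda$ and $g=-x/T$. A resonant pair with $x(\zeta_1)=x(\zeta_2)$ has $\zeta_2=\zeta_1+kT$. Then $\zeta_1$ is one of the countably many zeros of $x(\cdot+kT)-x$, and $\lambda=x'(\zeta_1)$.

For (c), let $r$ be the covariance function. For rational $t$, write $x=x_*+\xi\,r(\cdot-t)$, where $\xi$ is a nondegenerate Gaussian variable independent of $x_*$. Almost surely, every resonant pair therefore satisfies $r(\zeta_1-t)=r(\zeta_2-t)$ for all rational $t$. This forces $e^{2\pi if(\zeta_2-\zeta_1)}=1$ for a bounded infinite set of frequencies $f$. Hence $\zeta_1=\zeta_2$, which is impossible. ∎

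## 3. RECONSTRUCTION ALGORITHMS

### 3.1. The measurement map

A *bandlimited function* is a tempered distribution whose Fourier transform has compact support, called its spectrum. Such a function is entire and has polynomial growth on $\mathbb R$. We write $|\Sigma|$ for Lebesgue measure, and $PW_\Sigma$ for the functions in $L^2(\mathbb R)$ whose Fourier transform vanishes off $\Sigma$.

**Theorem 2** *Suppose the converter is nonresonant for $x$. For each phase $\theta$, the following hold almost surely.*

*(i) Every bandlimited function that vanishes on $\Lambda$ and has spectrum of measure less than $D$ is zero.*

*(ii) Every bandlimited function that passes through all recorded points $(t_n,y_n)$ and has spectrum of measure less than $D$ equals $x$.*

*Conversely, fix a compact symmetric set $S$. Almost surely on the event $\{D<|S|\}$, some nonzero real $h\in PW_S$ vanishes on $\Lambda$. Thus $x+h$ also passes through all recorded points.*

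If the spectrum of $x$ has measure below $D$, part (ii) identifies $x$. This does not follow from (i), because the union of two candidate spectra may have measure above $D$.

### 3.2. ALGORITHM 1

Suppose the spectrum of $x$ lies in at most $J$ unknown intervals in $[-W,W]$, of total length at most $\mu$. Suppose also that $\mu<D_0\le D$ almost surely. Set $\eta=(D_0-\mu)/(4J+5)$.

Let $\mathcal S$ be the finite family of unions of at most $J$ closed intervals in $[-W-2\eta,W+2\eta]$, with endpoints in $\eta\mathbb Z$ and total measure at most $\mu+3J\eta$. Put $k_\Sigma(t)=\int_\Sigma e^{2\pi ift}df$. As in [1], we window the measurements. The window $g$ is a fixed Schwartz function with $g(0)=1$ and spectrum in $[-\eta/2,\eta/2]$.

> **INPUT:** $J,W,\mu,D_0$, a target time $t_*$, an accuracy $\delta$, and times $\tilde t_n$ with $|\tilde t_n-t_n|\le\delta$.
>
> **OUTPUT:** An estimate $\tilde x(t_*)$.
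>
> Set $k=\lceil\log(1/\delta)\rceil$ and $R=2k/\eta$. Keep the indices with $|\tilde t_n-t_*|\le R+1$.
>
> Set $v_n=g(\tilde t_n-t_*)\,r_n(\tilde t_n)$.
>
> For each $\Sigma\in\mathcal S$, solve $(G_\Sigma+\delta^2I)c_\Sigma=v$, where $(G_\Sigma)_{nm}=k_\Sigma(\tilde t_n-\tilde t_m)$.
>
> Choose $\Sigma$ minimizing $v^*c_\Sigma$. Return $\operatorname{Re}\sum_n(c_\Sigma)_n\,k_\Sigma(t_*-\tilde t_n)$.

**Theorem 3** *Under the assumptions of this subsection, suppose the converter is nonresonant for $x$, and fix $\theta$. Almost surely, for every $t_*$ and $\epsilon>0$ there is $\delta_0>0$ such that*
$$|\tilde x(t_*)-x(t_*)|\le\delta^{1-\epsilon}\tag{2}$$
*for all $\delta<\delta_0$ and all timing errors of size at most $\delta$. The number $\delta_0$ may depend on the realization, $t_*$, $\epsilon$ and the fixed parameters. The algorithm uses $O(\log(1/\delta))$ crossings and solves $\#\mathcal S$ linear systems of that size. The number $\#\mathcal S$ does not depend on $\delta$.*

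### 3.3. Analysis of ALGORITHM 1

Changing $\theta$ amounts to translating the input and the time axis. The conclusions of both theorems are translation invariant, so their probabilities do not depend on $\theta$. We may therefore take $\theta$ uniform modulo 1 and independent of $x$. This randomness is used only in the proof.

**Complex crossings.** Let $\mathcal C$ be the countable set of all integer translates of critical values of $\psi$. A path in $\mathbb C$ is *regular* if it avoids $\mathcal C$. Put $Z(p)=\psi^{-1}(p+\mathbb Z)$. The *level* of $z\in Z(p)$ is the integer $\psi(z)-p$. A *lift* of a path $\gamma$ is a path $z(\cdot)$ along which $\psi(z(\cdot))-\gamma(\cdot)$ is a constant integer.

**Lemma 4** *Let $x$ be a nonconstant entire function of exponential type that is real and $o(|t|)$ on $\mathbb R$.*

*(a) A regular path $\gamma$ from $p$ to $p'$ has a unique lift from each point of $Z(p)$. The endpoints define a level-preserving bijection $\sigma_\gamma:Z(p)\to Z(p')$.*

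*(b) If $p\notin\mathcal C$, each fibre $\psi^{-1}(p+n)$ is infinite. An entire function of exponential type that vanishes on infinitely many of these fibres is zero.*

*(c) Let $p,a,b$ span a nondegenerate triangle with regular edges, and put $c_u=a+u(b-a)$. For $z\in Z(p)$, let $I(z)$ be the set of $u\in[0,1]$ for which the lift of $[p,c_u]$ from $z$ meets a critical point. Then $I(z)$ is finite. Suppose also that no line through $p$ contains two points of $\mathcal C$. If $z,z'$ have levels $n,n'$ and $I(z)\cap I(z')\neq\emptyset$, then two critical values differ by $n-n'$.*

*(d) Let $p$ belong to a dense subset of $\mathbb C$ whose connecting segments are all regular. The maps $\sigma_\gamma$, for triangular loops at $p$ with vertices in this set, generate a group that is transitive on each fibre $\psi^{-1}(p+n)$.*

**Proof:** (a) We first show that $\psi$ has no finite limit along a curve going to infinity. Such a curve could be taken simple. Since $|\psi|\to\infty$ on $\mathbb R$, symmetry lets us assume that it starts on $\mathbb R$ and then stays in the upper half-plane. The curve, its reflection and $\mathbb R$ cut the plane into four domains.

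The entire function $\phi(z)=(\psi(z)-\psi(0))/z$ tends to $0$ along one boundary arc of each domain and to $1/T$ along the other. Lindelöf's theorem says that a bounded holomorphic function in such a domain cannot have two different limits. So $\phi$ is unbounded in all four domains, and $\{|\phi|>M\}$ has at least four components for large $M$. By the Denjoy–Carleman–Ahlfors theorem, an entire function of order $\varrho$ has at most $\max(1,2\varrho)$ such components [21]. This contradicts $\varrho\le1$.

Now consider a lift defined on a half-open parameter interval. Its cluster set at the open end is connected in the Riemann sphere, and the finite part of this set lies in a discrete fibre. So the lift converges, and by the above its limit is finite. Along a regular path the limit is noncritical, so the lift continues uniquely. Reversing $\gamma$ gives the inverse of $\sigma_\gamma$.

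(b) The type $\sigma_0$ of $x$ is positive, since a function of type zero that is $o(|t|)$ on $\mathbb R$ is constant. Each function $\psi-p-n$ has polynomial growth on $\mathbb R$ and type $\sigma_0$ in both half-planes. By Cartwright's theorem [22], it has $(2\sigma_0/\pi+o(1))r$ zeros in $|z|\le r$. These zeros are simple, and different fibres are disjoint. A nonzero function of exponential type has only $O(r)$ zeros in $|z|\le r$, so it cannot vanish on infinitely many fibres.

(c) Fix $u_0$ and one side of the segment $[p,c_{u_0}]$. Lift the segment from $z$. Near a critical point, $\psi$ is a power map in local coordinates. On reaching one, continue along the arc obtained by passing the critical value on a small half-circle on the chosen side.

By the proof of (a), this lift has a finite limit at every parameter value. Critical points are isolated, so the lift meets finitely many of them and reaches the end of the segment. Cover it by finitely many coordinate discs. The inverse branch then extends holomorphically to a thin open strip on the chosen side, reaching slightly past both endpoints. For $u\neq u_0$ close to $u_0$ on that side, $(p,c_u]$ lies in this strip, so $u\notin I(z)$. Thus $I(z)$ has no accumulation point and is finite.

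If $u\in I(z)\cap I(z')$, there are critical values $v,v'$ with $v-n$ and $v'-n'$ on $[p,c_u]$. The assumption on lines through $p$ gives $v-n=v'-n'$.

(d) Join two points of the fibre by a path avoiding the critical points. Its image under $\psi-n$ is a loop at $p$. Every loop at $p$ that is sufficiently close in the uniform norm has a lift with the same endpoints. Choose a polygonal one with vertices in the dense set. Inserting return trips to $p$ writes it as a product of triangular loops. ∎

**Dimension per unit time.** Fix $L>0$ and divide time into cells $[jL,(j+1)L)$. A complex point belongs to the cell containing its real part. A random object is *equivariant* if it is a measurable function of $(x,\theta\bmod1)$ that commutes with time shifts by multiples of $L$. Invariant events refer to the same shifts.

For an equivariant countable set $F\subset\mathbb C$, write
$$\langle\phi\rangle_F=L^{-1}\,\mathbb E\sum_{z\in F\text{ in cell }0}\phi(z),\qquad d(F)=\langle1\rangle_F .$$
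By stationarity, equivariant bijections preserve the intensity $d(F)$.

The essentially bounded equivariant operators on direct sums of $L^2(\mathbb R)$ and spaces $\ell^2(F)$ form a von Neumann algebra. If $1_0$ denotes restriction to cell $0$, then
$$\tau(A)=L^{-1}\,\mathbb E\operatorname{tr}(1_0A1_0)$$
is a faithful normal semifinite trace [16]. The dimension $\dim U$ of an equivariant closed subspace is the trace of its projection. We use the following standard facts.

- Dimension is additive on orthogonal sums and subadditive on closed spans.
- A subspace of dimension zero is almost surely zero.
- The closure of the range of $A$ and $(\ker A)^\perp$ have the same dimension, denoted $\operatorname{rank}A$.
- $\dim PW_\Sigma=|\Sigma|$ and $\dim\ell^2(F)=d(F)$.

Fix an equivariant closed subspace $V\subset PW_{[-W',W']}$, with $W'$ deterministic. **We allow $V$ to depend on $x$, but not on $\theta$.**

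A *selection* over $p$ is an equivariant set $F\subset Z(p)$ with $d(F)<\infty$ and at most one point at each level. Let $U(F)$ be the orthogonal complement in $V$ of $\{h\in V:h|_F=0\}$, and put $\rho(F)=\dim U(F)$.

A *holomorphic selection* $\mathcal F$ over a disc is an equivariant family of bounded holomorphic functions $z(p)$ on that disc. We require that $\psi(z(p))-p$ be a constant integer, different for different members, and that the family have finite intensity. Each member is assigned to the cell of its value at the centre. The values at $p$ form a selection $\mathcal F(p)$.

Fix $\beta>4\pi W'$. If cell $j$ has $N_j$ members, give each the weight
$$w_z=N_j^{-1}\exp\big(-\beta\sup_p|z(p)-jL|\big)\le1,$$
and set $A(p)h=(w_zh(z(p)))_z$ for $h\in V$. The sub-mean inequality on unit discs gives
$$\|A(p)h\|^2\le C\iint|h(t+iy)|^2e^{-\beta|y|}\,dt\,dy\le C'\|h\|^2,$$
with deterministic constants. By Cauchy's estimates, $A(p)$ is holomorphic in operator norm.

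The same formula without the supremum gives a bounded sampling operator $A_F$ for any selection, with $\operatorname{rank}A_F=\rho(F)$. In particular, for equivariant $E\subset F$,
$$0\le\rho(F)-\rho(F\setminus E)\le d(E).\tag{3}$$

**Lemma 5** *If a deterministic path $\gamma$ is almost surely regular, then $\rho(\sigma_\gamma F)=\rho(F)$ for every selection $F$ over its starting point.*

**Proof:** *Step 1.* Let $\mathcal F$ be a holomorphic selection and put $\rho^*(\mathcal F)=\sup_p\rho(\mathcal F(p))$. We show that $\rho(\mathcal F(p))=\rho^*(\mathcal F)$ for all but countably many $p$.

Fix $p_1$ and $\alpha>0$. Let $P$ be the spectral projection of $|A(p_1)|$ for $[\alpha,\infty)$. On its range consider
$$M(p)=P|A(p_1)|^{-2}A(p_1)^*A(p)P,$$
which is the identity at $p_1$. With the trace restricted to this range, differentiation gives
$$\partial\bar\partial\,\tau\log(\epsilon+M^*M)=\epsilon\,\tau\big((\epsilon+M^*M)^{-1}M'^*(\epsilon+MM^*)^{-1}M'\big)\ge0 .$$
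Letting $\epsilon\downarrow0$ shows that $\phi(p)=\tau\log|M(p)|$ is subharmonic, as in [17]. Also $\phi(p_1)=0$.

If $\rho(\mathcal F(p_2))<\tau(P)$, then $M(p_2)$ has a kernel of some dimension $\kappa>0$. On that kernel $M(p)$ has norm $O(|p-p_2|)$. Hence $\phi(p)\le\kappa\log|p-p_2|+C$ near $p_2$, and the Riesz measure of $\phi$ has an atom at $p_2$. There are only countably many atoms. The claim follows by choosing a sequence of pairs $(p_1,\alpha)$ with $\tau(P)\to\rho^*(\mathcal F)$.

*Step 2.* Call $p$ exceptional if $\rho(\mathcal F(p))<\rho^*(\mathcal F)$ for some holomorphic selection over a disc containing $p$. By Step 1, shrinking the disc does not change $\rho^*$. So it suffices to consider discs with rational centre and radius.

Over one such disc, enumerate measurably the bounded inverse branches assigned to cell $0$. A holomorphic selection is then a measurable subset of finite measure in the product of a standard probability space with $\mathbb N$. These selections therefore form a separable space in the metric $d(\mathcal F\triangle\mathcal F')$. By (3), both $\rho(\mathcal F(p))$ and $\rho^*(\mathcal F)$ are Lipschitz in this metric. Applying Step 1 to a countable dense family shows that the exceptional set is countable.

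The exceptional set is also invariant under every real translation. Indeed, adding a constant to $\theta$ preserves the probability measure and $V$, and commutes with time shifts. A countable set with this invariance is empty. So $\rho$ is constant along every holomorphic selection.

*Step 3.* Each lift of $\gamma$ is compact and avoids the critical points. Let $F_r$ consist of the points of $F$ along whose lift every local inverse branch extends to a disc of radius $2r$. Then $d(F\setminus F_r)\to0$ as $r\to0$. A finite chain of discs of radius $r$ along $\gamma$ gives $\rho(\sigma_\gamma F_r)=\rho(F_r)$. Now apply (3). ∎

**Redundant measurements.** A *relation* of $F$ is a vector in $\ker A_F^*$. Let $Q$ be the projection onto the relations, so that $\tau(Q)=d(F)-\rho(F)$. Subsets of $F$ inherit its weights. For equivariant $E\subset F$, let $P_E$ be the coordinate projection and put $\operatorname{loss}(E)=\rho(F)-\rho(F\setminus E)$.

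**Lemma 6** *We have $\operatorname{loss}(E)=d(E)-\operatorname{rank}(P_EQ)$. For every $\alpha>0$,*
$$\operatorname{loss}(E)\le\big\langle1_{\{z\in E,\ Q_{zz}<\alpha\}}\big\rangle_F+\alpha^{-2}\Big\langle\sum_{z'\ne z}1_{\{z,z'\in E\}}|Q_{zz'}|^2\Big\rangle_F.\tag{4}$$

**Proof:** The relations of $F\setminus E$ are the relations of $F$ annihilated by $P_E$. Hence
$$d(F)-d(E)-\rho(F\setminus E)=\tau(Q)-\operatorname{rank}(P_EQ),$$
which is the identity.

Let $E'=\{z\in E:Q_{zz}\ge\alpha\}$. On $\ell^2(E')$, let $O$ be the off-diagonal part of $P_{E'}QP_{E'}$, and let $N$ project onto the kernel of $P_{E'}QP_{E'}$. The diagonal part is at least $\alpha$, so
$$\alpha\,\tau(N)\le-\tau(NO)\le\tau(N)^{1/2}\,\tau(O^*O)^{1/2}.$$
Thus $\tau(N)\le\alpha^{-2}\tau(O^*O)$. The identity gives $\operatorname{loss}(E)\le d(E\setminus E')+\tau(N)$, and (4) follows. ∎

Call $F$ *redundant* if, almost surely, $Q_{zz}>0$ for every $z\in F$. By Lemma 6, this is equivalent to $\operatorname{loss}(E)<d(E)$ whenever $d(E)>0$. So redundancy does not depend on the weights, and by Lemma 5 it is preserved by $\sigma_\gamma$. For any $F$, the subset $F^\circ=\{z:Q_{zz}>0\}$ supports all relations and is therefore redundant.

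Choose independent complex Gaussian points $p_0,p_1,\dots$, independent of $(x,\theta)$. Since $\theta$ is uniform, $0\notin\mathcal C$ almost surely. By Fubini's theorem we can fix a realization of these points with the following properties:

- The points are dense, and no three are collinear.
- Almost surely, $[0,p_0]$ and all segments $[p_i,p_j]$ are regular.
- Almost surely, no line through $p_0$ contains two points of $\mathcal C$.

The next lemma is the main step.

**Lemma 7** *Assume nonresonance. Let $F$ be a redundant selection over $p_0$, and let $\gamma$ be a triangular loop at $p_0$ with vertices among the $p_i$. Then $U(\sigma_\gamma F)=U(F)$ almost surely.*

**Proof:** Write $\gamma$ as $p_0\to b\to a\to p_0$. In the notation of Lemma 4(c), let $\gamma_u$ be the loop $p_0\to c_u\to a\to p_0$. Then $\gamma_0$ acts trivially and $\gamma_1=\gamma$. The endpoint of the lift of $\gamma_u$ from $z$ is locally constant for $u\notin I(z)$. By nonresonance, the finite sets $I(z)$, $z\in F$, are pairwise disjoint.

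Suppose first that $\#I(z)\le M$ for all $z\in F$. For almost every $u$, the loop $\gamma_u$ is almost surely regular. Choose a partition $0=u_0<\dots<u_m=1$ from such values, and put
$$F_i=\sigma_{\gamma_{u_i}}F,\qquad E_i=\{z\in F:I(z)\cap(u_{i-1},u_i)\ne\emptyset\}.$$
The two transports of $F\setminus E_i$ coincide, and give a common subset $G_i$ of $F_{i-1}$ and $F_i$. By Lemma 5, $U(G_i)$ has codimension $\operatorname{loss}(E_i)$ in $U(F_i)$. Also $U(G_i)\subset U(F_{i-1})$. Adding the spaces $U(F_i)$ one at a time, and writing $\vee$ for closed span, we obtain
$$\dim\big(U(F)\vee U(\sigma_\gamma F)\big)\le\rho(F)+\sum_i\operatorname{loss}(E_i).\tag{5}$$

Each point lies in at most $M$ of the $E_i$. By (4), the sum in (5) is at most
$$M\big\langle1_{\{Q_{zz}<\alpha\}}\big\rangle_F+M\alpha^{-2}\Big\langle\sum_{z'\ne z}1_{\{z,z'\text{ lie in a common }E_i\}}|Q_{zz'}|^2\Big\rangle_F .$$
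Let the mesh of the partition tend to zero. For each pair $z\ne z'$ the indicator eventually vanishes, because $I(z)$ and $I(z')$ are finite and disjoint. Since $\sum_{z'}|Q_{zz'}|^2\le1$, the second term tends to zero by dominated convergence. Then let $\alpha\to0$. The first term tends to zero by redundancy.

So the closed span in (5) has dimension $\rho(F)$. Both $U(F)$ and $U(\sigma_\gamma F)$ have this same finite dimension, and hence they are equal.

In general, let $F^M=\{z\in F:\#I(z)\le M\}$, with relation projection $Q^M$. These projections increase, lie below $Q$, and satisfy $\tau(Q-Q^M)\le d(F\setminus F^M)\to0$. Thus $Q^M\uparrow Q$, and the redundant selections $(F^M)^\circ$ increase to $F$. Apply the first case to each of them and take closed spans. ∎

**Lemma 8** *Assume nonresonance. Suppose that $\dim(1_GV)\le\nu\,\mathbb P(G)$ for every invariant event $G$. Then, almost surely on $\{D>\nu\}$, no nonzero element of $V$ vanishes on $\Lambda$.*

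**Proof:** The set $\Lambda$ is a selection over $0$. Transport $\Lambda^\circ$ along $[0,p_0]$ to a redundant selection $F$. By repeated use of Lemma 7, every product of triangular loops preserves $U(F)$. There are countably many products, so this holds for all of them at once, almost surely. By Lemma 4(d), an element of $V$ that vanishes on $F$ vanishes on the whole fibre $\psi^{-1}(p_0+n)$ for every level $n$ occurring in $F$.

On the invariant event $G=\{\Lambda^\circ\ne\emptyset\}$, Poincaré recurrence shows that infinitely many levels occur. Lemma 4(b) then gives $U(F)=1_GV$. By Lemma 5, $\rho(\Lambda^\circ)=\dim(1_GV)$, so $U(\Lambda^\circ)=1_GV$. This proves the assertion on $G$.

On $G'=G^c\cap\{D>\nu\}$, the set $\Lambda$ has no nonzero relations. By the ergodic theorem,
$$\mathbb E[1_{G'}D]=d(1_{G'}\Lambda)=\rho(1_{G'}\Lambda)\le\nu\,\mathbb P(G').$$
Hence $\mathbb P(G')=0$. ∎

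**Proof of Theorem 2:** We use the freedom to let $V$ depend on $x$. Given $\eta>0$, take $L=1/(4\eta)$. Choose a Schwartz function $\varphi$ whose Fourier transform equals $L$ on $[-\eta,\eta]$ and vanishes outside $[-2\eta,2\eta]$. For compact $\Sigma$, define
$$V(\Sigma,\eta)=PW_\Sigma\vee\overline{\operatorname{span}}\{x\,\varphi(\cdot-jL):j\in\mathbb Z\}.\tag{6}$$

Divide the $j$th generator by $\sup_t|x(t)|/(1+|t-jL|)$. It is then bounded by $C(1+|t-jL|)^{-2}$, with $C$ deterministic. So the second space in (6) is the closure of the range of a bounded equivariant operator on $\ell^2(L\mathbb Z)$. Lemma 8 therefore applies with $\nu=|\Sigma|+4\eta$.

Every Schwartz function $g$ with spectrum in $[-\eta,\eta]$ satisfies $g=\sum_jg(jL)\varphi(\cdot-jL)$. After multiplication by $x$, the series converges in $L^2$. Thus
$$xg\in V(\Sigma,\eta).\tag{7}$$

Apply Lemma 8 to all rational $\eta>0$ and all finite unions $\Sigma$ of closed rational intervals. Let $\hat x$ be as in (ii), with spectrum $\hat S$. Since $\hat S$ is compact and $|\hat S|<D$, one of these pairs satisfies $\hat S+[-\eta,\eta]\subset\Sigma$ and $|\Sigma|+4\eta<D$. For a nonzero $g$ as above, $(x-\hat x)g$ belongs to $V(\Sigma,\eta)$ and vanishes on $\Lambda$. It is therefore zero, and $\hat x=x$. Omitting $x$ from this argument proves (i).

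For the converse, take $V=PW_S$, and let $G$ be the invariant event that $D<|S|$ and sampling on $\Lambda$ is injective on $V$. Then
$$|S|\,\mathbb P(G)=\rho(1_G\Lambda)\le\mathbb E[1_GD],$$
so $\mathbb P(G)=0$. Since $S$ is symmetric, the real or imaginary part of a nonzero null function gives $h$. ∎

**Proof of Theorem 3:** For ease of notation take $t_*=0$. The almost sure facts used below do not depend on $t_*$. Constants $C$ may depend on the realization, $t_*$ and $\epsilon$, but not on $\delta$ or the timing errors.

*Step 1: small residuals.* For each $\Sigma$, the function $\sum_n(c_\Sigma)_nk_\Sigma(\cdot-\tilde t_n)$ minimizes
$$\sum_n|H(\tilde t_n)-v_n|^2+\delta^2\|H\|_2^2\qquad\text{over }H\in PW_\Sigma,$$
and the minimum is $\delta^2v^*c_\Sigma$. Some member of $\mathcal S$ contains the spectrum of $xg$. There are $O(R)$ measurements, and $xg$ has residual $O(\delta)$ at each. So the selected minimizer $\hat H\in PW_\Sigma$ has objective value at most $C\delta^2R$.

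Put $e=\hat H-xg$. Then $\|e\|_2\le C\sqrt R$. Since $e$ has bounded bandwidth,
$$\|e\|_\infty+\|e'\|_\infty\le C\sqrt R,\qquad |e(t)|\le C\delta\sqrt R\quad(t\in\Lambda\cap[-R,R]).\tag{8}$$
We must bound $e(0)$, and may assume $e\not\equiv0$.

*Step 2: few poorly measured directions.* Let $V=V(\Sigma+[-\eta/2,\eta/2],\eta)$. Lemma 8 applies with $\nu\le\mu+(4J+4)\eta<D_0$. So $A=A_\Lambda$ is almost surely injective on $V$.

Let $\Pi_\alpha$ be the spectral projection of $|A|$ on $V$ for $[0,\alpha]$, extended by zero on $V^\perp$. Then $\Pi_\alpha\downarrow0$ as $\alpha\downarrow0$ along a sequence. By the ergodic theorem, $R^{-1}\operatorname{tr}(1_{[-R,R]}\Pi_\alpha1_{[-R,R]})$ converges as $R\to\infty$. The limit is a conditional expectation, and by dominated convergence it tends to zero with $\alpha$ almost surely.

Fix $0<\epsilon<1/2$. We can thus choose $\alpha>0$, depending on the realization, such that
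$$\operatorname{tr}(1_{[-R,R]}\Pi_\alpha1_{[-R,R]})\le\epsilon k/4\tag{9}$$
for all large $k$ and all $\Sigma\in\mathcal S$.

*Step 3: a polynomial multiplier avoids these directions.* Put
$$m=\lfloor\epsilon k\rfloor,\qquad\chi(t)=\Big(\frac{\sin(\pi\eta t/k)}{\pi\eta t/k}\Big)^k .$$
The functions $1_{[-R,R]}\,eq\chi$, with $q$ a polynomial of degree at most $m$, form a vector space of ordinary dimension $m+1>\epsilon k$. By (9), some nonzero member $h_0$ has $\|\Pi_\alpha h_0\|\le\|h_0\|/2$. Normalize its polynomial by $\max_{[-R,R]}|q|=1$, and write $h=eq\chi=h_0+h_1$.

We have $|q\chi|\le1$ on $[-R,R]$. For real $|t|\ge R$ and $k\ge4$, the Bernstein–Walsh bound $|q(t)|\le(2|t|/R)^m$ gives
$$|q(t)\chi(t)|\le\Big(\frac{2|t|}R\Big)^m\Big(\frac R{2\pi|t|}\Big)^k\le\delta\,(R/t)^2 .$$
The function $q\chi$ is bounded and has spectrum in $[-\eta/2,\eta/2]$. So $h\in V$ by (7).

The weights are at most one and $\#(\Lambda\cap[-r,r])=O(r)$. Together with (8), this gives $\|Ah\|+\|h_1\|\le C\delta R$. Moreover,
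$$\|h\|\le\|\Pi_\alpha h\|+\alpha^{-1}\|Ah\|\le\tfrac12\|h\|+\|h_1\|+\alpha^{-1}\|Ah\|.$$
Hence $\|h\|\le C\delta R$, and so $|h(z)|\le C\delta R\,e^{2\pi W'|z|}$ for all $z\in\mathbb C$.

*Step 4: removing the multiplier.* Put $r=\epsilon k$. For a root $\zeta$ of $q$, the mean of $\log|z-\zeta|$ on $|z|=r$ is $\log\max(r,|\zeta|)$. Also
$$\max_{t\in[-R,R]}|t-\zeta|\le(1+R/r)\max(r,|\zeta|).$$
By the normalization, the mean of $\log|q|$ on this circle is at least $-m\log(1+R/r)$. Since $\log|e\chi|$ is subharmonic and $\chi(0)=1$,
$$\log|e(0)|\le\log(C\delta R)+\epsilon k\Big(2\pi W'+\log\Big(1+\frac2{\eta\epsilon}\Big)\Big).$$
Here $k\le1+\log(1/\delta)$ and $R=O(k)$. The coefficient of $k$ tends to zero with $\epsilon$. Renaming $\epsilon$ gives (2). ∎

### 3.4. ALGORITHM 2: Recovery From One Block

The sparse model of [1] uses a finite frequency grid $\Gamma$ and a block of $K$ ramps. Its signals repeat after time $KT$, so they are resonant and need a separate statement. The measurement matrix is $B=(e^{2\pi ift_n})_{1\le n\le K,\ f\in\Gamma}$. A signal is $s$-sparse if it is a combination of at most $s$ exponentials with frequencies in $\Gamma$.

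> **INPUT:** $\Gamma$, $s$, and $s+1$ exact points $(t_n,y_n)$ from different ramps of the block.
>
> **OUTPUT:** An $s$-sparse signal.
>
> For each set of at most $s$ frequencies, test whether the interpolation equations are solvable. Return the first solution found.

**Theorem 9** *Let $\Gamma\subset\mathbb R$ be finite and $K\ge s+1$. Let $x$ be a fixed nonconstant real $s$-sparse signal having none of $T,2T,\dots,(K-1)T$ as a period. For all but countably many $\lambda$, and then all but countably many $\theta$, the following hold for every choice of one crossing on each of the $K$ ramps. Every square submatrix of $B$ is invertible, and Algorithm 2 returns $x$ from any $s+1$ of the points.*

**Proof:** Set $\theta=0$ in (1), so that crossings at phase $\theta$ lie in $Z(-\theta)$. By the proof of Lemma 1(b), for all but countably many $\lambda$ no two critical values differ by one of $1,\dots,K-1$.

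Let $V$ be a space of trigonometric sums with real frequencies, of ordinary dimension $j\le K$. Consider all tuples of inverse branches over rational discs, with distinct levels in $\{1,\dots,K\}$. For each tuple form the matrix of evaluations on a basis of $V$. Let $\mathcal E$ consist of $\mathcal C$ and the zeros of all minors that do not vanish identically. This set is countable. By the identity theorem, transport along a regular path with endpoints outside $\mathcal E$ preserves the rank of every tuple.

Suppose that $j$ points of distinct levels in $\{1,\dots,K\}$, over some $p\notin\mathcal E$, have dependent evaluation functionals. Take a minimal dependent subset. Choose $p_0,p_1,\dots$ as before, with $p_0\notin\mathcal E$ and $[p,p_0]$ regular, and transport the subset to $p_0$. It stays minimally dependent under every regular loop.

Deform a triangular loop as in Lemma 7. By Lemma 4(c), the transported set changes finitely many times, one point at a time. Any point of a minimal dependent set is in the span of the others, so the span of the functionals never changes. This span has dimension less than $j$. By Lemma 4(d), some nonzero $h\in V$ vanishes on a whole fibre $\psi^{-1}(p_0+n)$.

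The zeros of a nonzero trigonometric sum lie in a horizontal strip. In such a strip $x$ is bounded, so $\psi(z)\to\infty$ as $z\to\infty$. The fibre would then be finite, contrary to Lemma 4(b).

Thus any $j$ such points determine the elements of $V$. Apply this to the finitely many spaces spanned by at most $K$ exponentials from $\Gamma$, and to those spanned by $x$ and at most $s$ exponentials. ∎

## 4. RESULTS AND DISCUSSION

**Sampling rate.** The converse in Theorem 2 shows that the Landau threshold cannot be lowered for recovery from the recorded points, even when the spectrum is known. The count in Theorem 9 is also optimal when $\#\Gamma>s$. Since every square submatrix is invertible, any $s$ frequencies can interpolate $s$ of the points.

**Classes of inputs.** Gaussian multiband inputs are covered at every slope and period for which the crossing rate exceeds the Landau rate. Lemma 1(a) also covers finite sums of carriers modulated by stationary finite-alphabet data, with bandlimited Schwartz pulses and independent uniform delays and phases. A finite sum of sinusoids with independent uniform phases has a spectrum of measure zero. For all but countably many periods, any positive crossing rate determines it, whether or not its frequencies lie on a grid.

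**Clock-synchronous inputs.** Suppose $x$ has period $kT$ and $D>0$. Then $\Lambda$ is a union of at most $k$ progressions $t_j+kT\mathbb Z$. The function $\prod_j\sin(\pi(t-t_j)/(kT))$ vanishes on $\Lambda$ and has finite spectrum. So Theorem 2(i) and (ii) fail at every slope, and the hypothesis of Lemma 1(b) cannot be dropped.

**Comparison with rand PPM.** Our bounds are not uniform over inputs, and they cannot be. Take $\theta=0$ and $x(t)=a\cos(2\pi ft+\phi)$. Then $|t_n-nT|\le a/\lambda$. At the crossings of $x$, its alias at frequency $f+1/T$ differs from $x$ by at most $2\pi a^2/(\lambda T)$. A weak signal therefore needs fine resolution before it can be separated from its alias. This is consistent with the advantage of random ramps observed at fixed resolution in [1]. Our results show that, for nonresonant inputs, a periodic ramp loses nothing in the threshold rate and still gives accuracy exponent one as $\delta\to0$.

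**Computation and noise.** The list $\mathcal S$ grows exponentially with the number of bands, and Algorithm 2 is an exhaustive search. Theorem 3 allows arbitrary bounded timing errors. It does not treat wideband noise added before the comparator, which can change which crossing is recorded.

## 5. CONCLUSION

A nonresonant PPM converter with a periodic ramp almost surely determines a stationary bandlimited input at any crossing rate above the Landau rate. It needs no random clock, mixer, second channel or knowledge of the band locations. For inputs with boundedly many bands, each further bit of timing accuracy asymptotically gives one bit of signal accuracy. Explicit bounds on the resolution at which this regime begins, and a decoder polynomial in the number of bands, remain open.
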